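# Finite-Dimensional Coherent Distortion Models That Are Stable under Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelessoni and Vicig showed that Vertical Barrier Models (VBM) are stable: conditioning one of them by natural extension gives another. We prove a converse. Consider a family of functions $g$ such that $g\circ P_0$ is a coherent lower probability for every probability $P_0$. Suppose that the family has finite dimension, as happens when it depends in a locally Lipschitz way on finitely many parameters. If it is stable on all finite partitions, then it consists of VBMs. Neither 2-monotonicity nor differentiability is assumed. On atomless spaces the answer changes: $g$ belongs to a finite-dimensional stable family iff it is a lower envelope of VBMs. On these spaces, the same envelopes are characterised by the dilation test of Pelessoni and Vicig. We also show that, for a strictly convex and continuously differentiable $g$, the models obtained by $N$ successive conditionings form a family of dimension exactly $N$.

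**Keywords:** Conditioning · Coherent lower probabilities · Distortion models · Vertical Barrier Models · Dilation

## 1 Introduction

A *distortion model* replaces a probability $P_0$ with the lower probability $g\circ P_0$. The Pari-Mutuel, $\varepsilon$-contamination and Total Variation models are of this kind. So is any rule that builds a lower probability from $P_0$, ignores the labels of the outcomes and commutes with coarsening, because the value it gives to $A$ can be computed on the partition $\{A,A^c\}$. Such models are attractive because a few parameters describe them. To keep this advantage during inference, conditioning should change only the values of the parameters.

Pelessoni and Vicig [12] call this property *stability*. They proved it for the two-parameter family of Vertical Barrier Models (VBM), which contains the three models above, and showed that it fails for other Nearly-Linear models [3]. Later work on VBMs includes [10,13], and several other neighbourhood models have been tested individually for stability [11]. This leaves the question of which stable families exist. In particular, one might hope to gain flexibility by allowing more parameters.

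The closest characterisations we know start from other requirements. Repeated conditioning of a lower probability may lose information and depend on the order of the evidence [5,8]. Chateauneuf, Gajdos and Jaffray [2] impose conditions excluding such effects on strictly positive 2-monotone capacities, and obtain $(\varepsilon,\delta)$- and $\varepsilon$-contaminations. Eichberger, Grant and Lefort [4] derive affine transformations of a probability from consistency axioms on preferences. Wasserman [15] characterises density ratio neighbourhoods, as sets of probabilities, by invariance under updating and marginalisation. Stability, as a requirement, allows information to be lost, and allows the new parameters to depend on the whole history of the evidence.

In this paper we classify the finite-dimensional stable families of distortions that are coherent for every $P_0$. After the preliminaries of Sect. 2, we compute in Sect. 3 the natural extension of a distortion model without assuming 2-monotonicity. In Sect. 4 we show how repeated conditioning generates arbitrarily many independent parameters. The main results are in Sect. 5. On finite partitions, a stable family either consists of VBMs or has infinite dimension (Theorem 1). VBMs thus have a role similar to that of exponential families in the theory of sufficient statistics [9]. On atomless spaces, the finite-dimensional stable families cover exactly the lower envelopes of VBMs (Theorem 2). Section 6 relates stability to dilation, and Sect. 7 contains our conclusions.

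## 2 Preliminaries

We work on a probability space $(\Omega,\mathcal A,P_0)$ and identify events that differ by a null set. The main cases are *finite partitions*, whose atoms have positive probability, and *atomless spaces*.

Given a lower probability $\underline P$ on $\mathcal A$, let $\mathcal M$ be the set of finitely additive probabilities $P\ge\underline P$. Then $\underline P$ is *coherent* iff $\underline P(A)=\min_{P\in\mathcal M}P(A)$ for all $A$. If $\underline P$ is coherent and $\underline P(B)>0$, its *natural extension* is [14, Sec. 6.4]

$$\underline E(A|B)=\min_{P\in\mathcal M}P(A|B).\tag{1}$$

If $\underline P(B)=0$ and $B\ne\emptyset$, then $\underline E(\cdot|B)$ is vacuous: it equals 1 on the events implied by $B$, and 0 elsewhere [12, Prop. 3].

By the *slopes* of a function we mean its difference quotients.

### 2.1 Distortion Models

**Definition 1.** *A* coherent distortion *is a non-decreasing $g:[0,1]\to[0,1]$, with $g(0)=0$ and $g(1)=1$, such that*

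$$\frac{g(x)}{x}\ \text{ and }\ \frac{1-g(x)}{1-x}\ \text{ are non-decreasing on } ]0,1] \text{ and } [0,1[ \text{ respectively}.\tag{2}$$

*The set of coherent distortions is denoted by $\mathcal G$.*

It follows from (2) that $g(x)\le x$ and that

$$\frac{g(x)}{x}\le\frac{g(x')-g(x)}{x'-x}\le\frac1{1-x}\qquad(0<x<x'<1).\tag{3}$$

So $g$ is continuous on $[0,1[$ and strictly increasing where it is positive. We give $\mathcal G$ the topology of pointwise convergence. By (3), this is also uniform convergence on compact subsets of $[0,1[$.

The link between (2) and coherence is known [1,16]. We recall it through two observations that will be needed again. Put $Z_k=\{0,1/k,\dots,1\}$ for $k\in\mathbb N$, and $Z_\infty=[0,1]$.

**Lemma 1.** *(a) Let $P\ge g\circ P_0$, and let $D,F$ be disjoint events. If $F$ splits into $k$ parts of equal $P_0$-probability, then*
$$g(P_0(D)+zP_0(F))\le P(D)+zP(F)\qquad\forall z\in Z_k.$$

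*(b) Let $g\in\mathcal G$, and let $P$ have a finitely-valued density with respect to $P_0$. The inequality $P(D)\ge g(P_0(D))$ is preserved if we remove from $D$ a set where the density is minimal, or add to $D$ a set where it is maximal.*

*Proof.* For (a), add to $D$ the $kz$ parts of smallest $P$-probability. For (b), the removal does not decrease $P(D)/P_0(D)$, and the addition does not increase $P(D^c)/P_0(D^c)$. Now apply (2). □

**Proposition 1.** *If $g\in\mathcal G$, then $g\circ P_0$ is coherent on every space. If $g\circ P_0$ is coherent on all finite partitions for all $P_0$, or on one atomless space, then $g\in\mathcal G$.*

*Proof.* Let $g\in\mathcal G$. Given $A$, take $P$ with constant density on $A$ and on $A^c$, and with $P(A)=g(P_0(A))$. Then $P\in\mathcal M$ by Lemma 1(b).

Conversely, coherence makes $g$ non-decreasing. Take $P\in\mathcal M$ attaining $\underline P(A)$, and apply Lemma 1(a) to $(D,F)=(\emptyset,A)$ and $(A,A^c)$. With $x=P_0(A)$, we get
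$$g(zx)\le zg(x),\qquad g(x+z(1-x))\le g(x)+z(1-g(x)).$$
These hold for rational $z\in[0,1]$, hence by monotonicity for all $z\in[0,1]$. This is (2). □

**Definition 2.** *For $0\le\alpha<1$ and $\gamma\ge0$, the* Vertical Barrier Model *$v_{\alpha,\gamma}\in\mathcal G$ is given by*

$$v_{\alpha,\gamma}(x)=\frac{\max\{x-\alpha,0\}}{1-\alpha+\gamma}\qquad(0\le x<1).$$

*For $\alpha\ge1$, $v_{\alpha,\gamma}$ is the vacuous VBM, which vanishes on $[0,1[$.*

This is the function $\max\{bx+a,0\}$ of [3,12], with $\alpha=-a/b$ and $\gamma=(1-a-b)/b$. The Pari-Mutuel, $\varepsilon$-contamination and Total Variation models correspond to $\gamma=0$, $\alpha=0$ and $\alpha=\gamma$.

**Proposition 2.** ([12, Props. 3, 5]) *If $\underline P=v_{\alpha,\gamma}\circ P_0$ and $P_0(B)=p>0$, then $\underline E(\cdot|B)=v_{\alpha/p,\gamma/p}\circ P_0(\cdot|B)$.*

### 2.2 Stability and Dimension

**Definition 3.** *A family $\mathcal F\subset\mathcal G$ is* stable *on a class of spaces if the following holds. For every space in the class, every $g\in\mathcal F$ and every $B$ with $g(P_0(B))>0$, there is $g'\in\mathcal F$ such that the natural extension of $g\circ P_0$ satisfies $\underline E(\cdot|B)=g'\circ P_0(\cdot|B)$.*

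The function $g'$ may depend in any way on $g$, on $B$ and on the space.

**Definition 4.** *The $m$-th* trace *of $\mathcal F$ is*
$$\mathcal F_m=\{(g(1/m),\dots,g((m-1)/m)):g\in\mathcal F\}\subset\mathbb R^{m-1}.$$
*The* dimension *of $\mathcal F$ is $\dim\mathcal F=\sup_m\dim\mathcal F_m$, where $\dim\mathcal F_m$ is the topological (covering) dimension.*

Suppose that $\mathcal F=\{g_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ and $\theta\mapsto g_\theta(x)$ is locally Lipschitz for each $x$. Then $\dim\mathcal F\le d$, since topological dimension is at most Hausdorff dimension [7]. In particular, any family of VBMs has dimension at most 2.

Adjoining a point to a non-empty set does not change its dimension [7]. When bounding the dimension of a stable family, we may therefore assume that it contains the vacuous model. Definition 3 then applies to all $B\neq\emptyset$.

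## 3 Conditioning Coherent Distortion Models

Fix $g\in\mathcal G$, $p\in\,]0,1]$, $t\in\,]0,1[$ and $k\in\mathbb N\cup\{\infty\}$. Put

$$x_1=pt,\qquad x_2=pt+1-p,\qquad G(z)=g(pt+(1-p)z)\quad(0\le z\le1).$$

We call $[x_1,x_2]$ the *window*. Let $\hat G$ be the least concave function on $[0,1]$ that dominates $G$ on $Z_k$. By (3), the slopes of $G$, and hence those of $\hat G$, lie between 0 and $(1-p)/(1-pt)<1$. Both functions are therefore contractions of $[0,1]$. Define

$$T^k_pg(t)=\text{the fixed point of }\hat G,\qquad T^k_pg(0)=0,\quad T^k_pg(1)=1.$$

The fixed point depends continuously on $(k,p,g)$, also as $k\to\infty$, because $\hat G$ does so in the uniform norm. Both the fixed point and $g(t)$ lie in $[g(x_1),g(x_2)]$, so that

$$|T^k_pg(t)-g(t)|\le\frac{1-p}{1-t}.\tag{4}$$

If $k=1$, or if $g$ is convex on the window, then $\hat G$ is affine and

$$T^k_pg(t)=\frac{g(x_1)}{1+g(x_1)-g(x_2)}.\tag{5}$$

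This is the usual conditioning formula for 2-monotone lower probabilities [14, Sec. 6.4.6].

**Proposition 3.** *Let $g\in\mathcal G$, $\underline P=g\circ P_0$ and $P_0(B)=p\in\,]0,1[$. Suppose that $B^c$ consists of $k$ equiprobable atoms, or that $B^c$ is atomless and $k=\infty$. Then*
$$\underline E(A|B)=T^k_pg(P_0(A|B))\qquad\forall A\in\mathcal A.$$
*Moreover, $T^k_p$ maps $\mathcal G$ into $\mathcal G$.*

*Proof.* We may assume $t=P_0(A|B)\in\,]0,1[$. Put $y=T^k_pg(t)$. If $g(x_1)=0$, then $y=0$. In this case $\underline P(A\wedge B)=0$, so $\underline E(A|B)=0$ too. Assume therefore $g(x_1)>0$. Then $0<y<1$ and (1) applies.

For $P\in\mathcal M$, the affine function $z\mapsto P(A\wedge B)+zP(B^c)$ dominates $G$ on $Z_k$, by Lemma 1(a) and, if $k=\infty$, by continuity. Hence it dominates $\hat G$. Its fixed point is $P(A|B)$, and so $P(A|B)\ge y$.

For the opposite inequality, write a supporting line of $\hat G$ at $y$ as $z\mapsto\ell(pt+(1-p)z)$, with $\ell$ affine. It meets $G$ at points $z\le y\le z'$ of $Z_k$, possibly equal. Thus $\ell(x_2)\ge g(x_2)$, while $\ell=g$ at a point of the window to the left of $x_2$. The first condition in (2) gives $\ell(0)\le0$. Likewise $\ell(x_1)\ge g(x_1)$, with equality at a point to the right of $x_1$, and the second condition gives $\ell(1)\le1$. Consequently

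$$0<\frac{\ell(x_1)}{x_1}\le\frac{\ell(x_2)-\ell(x_1)}{x_2-x_1}\le\frac{1-\ell(x_2)}{1-x_2}.$$

Let $P$ have these three densities on $A\wedge B$, $B^c$ and $A^c\wedge B$ respectively. Then $P(A|B)=y$. We have $P(D)\ge g(P_0(D))$ whenever $D$ is the union of $A\wedge B$ and an event contained in $B^c$. Lemma 1(b) extends this to all events, so $P\in\mathcal M$.

Finally, take $B$ atomless. Since $\underline E(\cdot|B)$ is coherent, Proposition 1 gives $T^k_pg\in\mathcal G$. □

Conditioning is known to preserve 2-monotonicity (see [12, Prop. 1]). We need a local version of this fact.

**Lemma 2.** *Let $g\in\mathcal G$ be positive and convex (concave) on an interval $H\subset\,]0,1[$, and let $p<1$. Then $f=T^1_pg$ is convex (concave) on the interval of those $t$ whose windows lie in $H$. It is strictly so on any subinterval such that $g$ is affine on none of the corresponding windows.*

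*Proof.* Taking right derivatives in (5), at interior points,

$$f'(t)=p\,\frac{(1-f(t))g'(x_1)+f(t)g'(x_2)}{1+g(x_1)-g(x_2)}.$$

In the convex case $0<g'(x_1)\le g'(x_2)$, and these two quantities, as well as $f$, are non-decreasing in $t$. So the numerator is positive and non-decreasing. The denominator has derivative $p(g'(x_1)-g'(x_2))\le0$, which is negative if $g$ is not affine on the window. In the concave case, both monotonicities are reversed. □

Call $g$ a *VBM envelope* if it is the pointwise infimum of a non-empty set of VBMs. Such a $g$ satisfies (2).

**Proposition 4.** *A function $g\in\mathcal G$ is a VBM envelope iff it is concave on the interval $\{x:0<g(x)<1\}$. If $g=\inf_iv_{\alpha_i,\gamma_i}$, then $T^\infty_pg(t)$ is the fixed point of $G$, and*

$$T^\infty_pg=\inf_iv_{\alpha_i/p,\gamma_i/p}.\tag{6}$$

*Proof.* On $\{0<g<1\}$, a VBM envelope is an infimum of affine functions, hence concave.

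Conversely, let $g$ be non-vacuous and concave on this interval, and let $\ell$ be a supporting line at one of its points. As in Proposition 3, $\ell(0)\le0$ and $\ell(1)\le1$. So $\max\{\ell,0\}$ defines a VBM dominating $g$. The infimum of these VBMs equals $g$ where $g>0$, and therefore everywhere, by monotonicity and continuity.

If $g(x_1)>0$, then $\hat G=G$. If $g(x_1)=0$, both functions have fixed point 0. In either case $T^\infty_pg(t)\ge y$ iff $G(y)\ge y$. The latter inequality holds for $g$ iff it holds for every $v_{\alpha_i,\gamma_i}$, so (6) follows from Proposition 2. □

*Example 1.* The functions $\min\{v_{\alpha,0},v_{0,\gamma}\}$, with $0<\alpha<1$ and $\gamma>0$, combine a Pari-Mutuel and an $\varepsilon$-contamination model. By (6), they form a two-parameter family that is stable on atomless spaces. Each has a concave corner, so none is a VBM. By Theorem 1 below, they belong to no finite-dimensional family that is stable on finite partitions.

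## 4 Repeated Conditioning

For $\mathbf p=(p_1,\dots,p_N)$, write $T^k_{\mathbf p}=T^k_{p_N}\cdots T^k_{p_1}$. The next notion expresses that repeated conditioning generates at least $n$ parameters, even when the probability of the total evidence is fixed.

**Definition 5.** *A function $g\in\mathcal G$ is* $(k,n)$-free *if, for some $N$, there is a continuous map $\mathbf p:[0,1]^n\to\,]0,1]^N$ with constant product $p_1(\tau)\cdots p_N(\tau)$ such that*
$$T^k_{\mathbf p(\tau)}g\ne T^k_{\mathbf p(\tau')}g$$
*whenever $\tau,\tau'$ lie on opposite faces of the cube.*

**Lemma 3.** *(a) For fixed $n$, the pairs $(k,g)$ such that $g$ is $(k,n)$-free form an open subset of $(\mathbb N\cup\{\infty\})\times\mathcal G$.*

*(b) If some $T^k_{\mathbf r}g$ is $(k,n)$-free, then so is $g$.*

*(c) The family $\{T^k_{\mathbf p(\tau)}g:\tau\in[0,1]^n\}$ in Definition 5 has dimension at least $n$.*

*(d) Let $\mathcal F$ contain a $(k,n)$-free element. If $\mathcal F$ is stable on finite partitions, or if $k=\infty$ and $\mathcal F$ is stable on atomless spaces, then $\dim\mathcal F\ge n$.*

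*Proof.* The pairs $(\tau,\tau')$ on opposite faces form a compact set. Together with continuity, this gives (a). For (b), prefix $\mathbf r$ to $\mathbf p(\tau)$.

(c) Each such pair is distinguished by the values at some rational point. By compactness, a single grid $Z_m$ distinguishes all of them. We obtain a continuous map from $[0,1]^n$ onto the $m$-th trace, and it sends opposite faces to disjoint compact sets.

If this trace had dimension less than $n$, it would have arbitrarily fine finite closed covers in which no point belongs to more than $n$ sets. The preimage of a fine enough cover would have the same property, and none of its sets would meet two opposite faces. Lebesgue's covering theorem [7] states that the cube has no such cover.

(d) In the atomless case, $\mathcal F$ contains the family in (c), by Proposition 3.

In the finite case, we may assume $k<\infty$ by (a). Given $m$ and $\mathbf p$, build a finite partition with events $\Omega=B_0\supset\dots\supset B_N$ such that $P_0(B_i|B_{i-1})=p_i$. Let each non-empty $B_{i-1}\wedge B_i^c$ consist of $k$ equiprobable atoms, and let $B_N$ consist of $m$ equiprobable atoms. Condition successively on $B_1,\dots,B_N$. The result is $T^k_{\mathbf p}g\circ P_0(\cdot|B_N)$ by Proposition 3. By stability, it is also $g'\circ P_0(\cdot|B_N)$ for some $g'\in\mathcal F$. So $\mathcal F_m$ contains the $m$-th trace of the family in (c). □

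### 4.1 A Change of Variables

A *state* is a pair $(q,f)\in\,]0,1]\times\mathcal G$. Its *level* $q$ represents the $P_0$-probability of the evidence received so far. Its *profile* is

$$u(y)=q\,(y-h_f(y)),\qquad h_f(y)=\inf\{x:f(x)\ge y\}\qquad(0<y<1).$$

Clearly $|u|\le1$. On $]0,f(1-)[$, $h_f$ is the inverse of $f$. Hence $u$ is convex or concave on a subinterval iff $f$ is so on the corresponding interval, and the same holds for the strict properties.

For fixed $k$, a *step of size* $s\in[0,q[$ takes $(q,f)$ to $(q-s,T^k_{1-s/q}f)$. We shall see that a step acts on the profile as a local average. Put

$$A_du(y)=(1-y)\,u(y-yd)+y\,u(y+(1-y)d).$$

For a closed interval $H$, let $H^{-r}$ be the closed interval obtained by moving both ends inwards by $r$.

**Lemma 4.** *Let $g\in\mathcal G$ and $k\in\{1,\infty\}$, and let $I\subset\,]0,g(1-)[$ be a compact interval. There are $\varepsilon_0,c,C>0$ with the following properties. In any sequence of steps from $(1,g)$ of total size at most $\varepsilon_0$, let $u$ be a profile at level $q$, and let $u^+$ be the next one, after a step of size $s$. Let $y\in I$.*

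*(a) The slopes of $u$ on $I$ lie in $[-C,q-c]$, and $|u^+(y)-u(y)|\le Cs$.*

*(b) If $k=\infty$, then $u^+(y)$ is the value at $y$ of the least concave majorant of $u|_J$, for a compact interval $J$ with*
$$[y-cs,y+cs]\subset J\subset[y-Cs,y+Cs].$$

*(c) If $k=1$, or if $u$ is convex on $[y-Cs,y+Cs]$, then*

$$u^+(y)=A_du(y),\qquad d=\frac{s}{q-\sigma}\le Cs,\tag{7}$$

*where $\sigma$ is the slope of $u$ between $y-yd$ and $y+(1-y)d$.*

*(d) If $u$ is convex on a closed interval $H\subset I$, then $u^+$ is convex on $H^{-Cs}$. For $k=1$, the same holds for concavity.*

*Proof.* Steps of size 0 change nothing, so let $s>0$. Choose $\delta\in\,]0,1/4[$ with $I\subset[2\delta,g(1-2\delta)[$. By (4), we can take $\varepsilon_0\le\delta^2/2$ so small that $f(1-2\delta)>\max I$ for every distortion $f$ in the sequence. Then $2\delta\le y\le h_f(y)\le1-2\delta$. By (3), within distance $\delta^2$ of $h_f(y)$ we have $f\ge\delta$, and the slopes of $f$ lie in $[\delta,1/\delta]$. Put $c=\delta^2$ and $C=2/\delta^2$. The first part of (a) follows.

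Let $p=1-s/q$, $f^+=T^k_pf$ and $t=h_{f^+}(y)$. The window of $t$ has length $1-p\in[s,2s]$. It contains $h_f(y)$, because $f(x_1)\le y\le f(x_2)$. The slopes of $f$ on the window therefore lie in $[\delta,1/\delta]$. Put

$$J=[f(x_1),f(x_2)],\qquad x^*=pt+(1-p)y.$$

By the definition of $f^+$, the point $(x^*,y)$ lies on the least concave majorant of $f$ over the window if $k=\infty$, and on the chord if $k=1$. These functions also have slopes in $[\delta,1/\delta]$, which gives the inclusions for $J$.

The affine map $(x,z)\mapsto(z,q(z-x))$ sends the graph of $f$ over the window to the graph of $u$ over $J$. It sends $(x^*,y)$ to $(y,qp(y-t))=(y,u^+(y))$. It also sends the half-plane below a line of positive slope to the half-plane below a line. This proves (b).

In case (c), $(x^*,y)$ is the convex combination of the ends of the chord with weights $1-y$ and $y$. So $J=[y-yd,y+(1-y)d]$, where $d$ is the length of $J$, and $u^+(y)=A_du(y)$. The increment of $u$ over $J$ is $\sigma d=qd-s$. This proves (7).

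The second part of (a) follows because $J$ has length at most $2s/\delta$ and $u$ is $1/\delta$-Lipschitz on $J$. Finally, for $y\in H^{-Cs}$ the window lies in $h_f(H)$, so (d) follows from (5) and Lemma 2. □

### 4.2 Distortions with a Strictly Convex or Concave Piece

By (7), a small step acts like a diffusion whose speed is proportional to $(q-\sigma)^{-2}$. Different levels $q$ give linearly independent functions of the slope $\sigma$, and this is the source of the new parameters. Counting directions generated by infinitesimal updates is also the idea behind non-existence results for finite-dimensional filters [6].

**Proposition 5.** *If $g\in\mathcal G$ is strictly convex on some open interval, it is $(1,n)$-free and $(\infty,n)$-free for every $n$. If it is strictly concave on some open interval, it is $(1,n)$-free for every $n$. In both cases the product in Definition 5 can be taken arbitrarily close to 1.*

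*Proof.* Let $u$ be the profile of $(1,g)$. Apply Lemma 4 to an interval $I$ on which $u$ is strictly convex (concave). Take $\varepsilon<\min\{\varepsilon_0,c\}$ so small that $H=I^{-2C\varepsilon}$ has non-empty interior. In any sequence of total size at most $\varepsilon$, all profiles are convex (concave) on $I^{-C\varepsilon}$, and (7) holds on $H$.

*(i) Construction.* Fix levels $1=q_1>\dots>q_{n+1}=1-\varepsilon$. They exceed all slopes of $u$ on $I$. The rational functions $\sigma\mapsto(q_i-\sigma)^{-2}$ are linearly independent on any infinite set, and $u'$ takes infinitely many values in the interior of $H$. Hence there are interior points $y_1,\dots,y_n$ of $H$, at which $u$ is differentiable, such that the matrix

$$W=\big((q_i-\sigma_j)^{-2}\big)_{j,i=1}^n,\qquad\sigma_j=u'(y_j),$$

is invertible.

Let $\eta>0$ be small and let $\tau\in[0,1]^n$. For $i=1,\dots,n$ in turn, take one step of size $\eta\sqrt{\tau_i}$ from level $q_i$, followed by $\lceil\eta^{-3}\rceil$ equal steps down to level $q_{i+1}$. This defines a continuous $\mathbf p(\tau)$ with product $1-\varepsilon$. The squared sizes of all the equal steps add up to at most $\eta^3$. Let $u_\tau$ be the final profile.

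*(ii) An expansion.* For a smooth $\varphi$ with support in the interior of $H$, put

$$\Lambda_\varphi(v)=\frac12\int v(y)\,\big(y(1-y)\varphi(y)\big)''\,dy.$$

For constant $d\to0$, uniformly over measurable $v$ with $|v|\le1$,

$$\int(A_dv-v)\,\varphi=d^2\Lambda_\varphi(v)+O(d^3).\tag{8}$$

Indeed, two affine changes of variable give $\int(A_dv)\varphi=\int v\varphi_d$, where $\varphi_d(y)$ is smooth in $(d,y)$. Expand $\varphi_d$ in $d$. The coefficients are identified by taking $v$ smooth, in which case $A_dv=v+\frac12d^2y(1-y)v''+O(d^3)$.

*(iii) All profiles stay close to $u$.* For a convex (concave) $v$, $A_dv(y)$ is non-decreasing (non-increasing) in $d$. So at each step $|v^+-v|\le|A_{Cs}v-v|$ on $H$, and $A_{Cs}v-v$ has constant sign there. Summing (8) over the steps gives $\int|v-u|\varphi=O(\eta^2)$, for each $\varphi\ge0$ as above and all profiles $v$ in the construction. These profiles have a common Lipschitz constant. They therefore converge to $u$ uniformly on $H$ as $\eta\to0$, uniformly in $\tau$ and in the step.

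*(iv) Separation of opposite faces.* Fix a small $\xi>0$. By (iii) and convexity (concavity), $y_j$ has a neighbourhood $U_j\subset H$ on which, for small $\eta$, all slopes of all profiles are within $\xi$ of $\sigma_j$.

Choose a smooth $\varphi_j$, supported in the interior of $U_j$, with $\Lambda_{\varphi_j}(u)=1$. By strictness, we can take $\varphi_j\ge0$ in the convex case and $\varphi_j\le0$ in the concave case. In both cases $\varphi_jA_dv$ is non-decreasing in $d$.

Consider a step of size $s$ at level $q$. On the support of $\varphi_j$, the number $d$ in (7) lies between the constants $s/(q-\sigma_j+\xi)$ and $s/(q-\sigma_j-\xi)$. Apply (8) to these constants. Since $\Lambda_{\varphi_j}(v)\to1$ by (iii), we get

$$\int(v^+-v)\,\varphi_j=s^2\big((q-\sigma_j)^{-2}+O(\xi)+o(1)\big).$$

The constant in $O(\xi)$ does not depend on $\varphi_j$ or $\eta$. For fixed $\xi$, the term $o(1)$ tends uniformly to 0 with $\eta$. Summing over the steps,

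$$\eta^{-2}\Big(\int(u_\tau-u)\,\varphi_j\Big)_{j=1}^n=W\tau+O(\xi)+o(1).$$

For $\tau,\tau'$ on opposite faces, $|W\tau-W\tau'|$ is bounded away from 0. Choosing first $\xi$ and then $\eta$ small enough, we obtain $u_\tau\ne u_{\tau'}$ for all such pairs. The final levels are equal, so the final distortions differ. □

### 4.3 Arbitrary Coherent Distortions

A non-concave Lipschitz function need not be convex on any interval. We now show that repeated conditioning creates a strictly convex piece in the limit. The arguments are discrete versions of the Harnack inequality and the maximum principle for parabolic equations.

In this subsection $k=\infty$, and $g\in\mathcal G$ is not a VBM envelope. By Proposition 4, there is a compact interval $I=[a,b]\subset\,]0,g(1-)[$ such that the profile of $(1,g)$ is somewhere strictly below its chord over $I$. Take $\varepsilon_0,c,C$ from Lemma 4. All sequences below start from $(1,g)$ and have total size at most $\varepsilon_0$.

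For $y\in I$, Lemma 4(b) has three consequences:

- **(P1)** $u^+(y)\ge\frac12(u(y-e)+u(y+e))$ for $|e|\le cs$. In particular, $u^+(y)\ge u(y)$.
- **(P2)** The point $(y,u^+(y))$ is a convex combination of at most two points of the graph of $u$ over $[y-Cs,y+Cs]$.
- **(P3)** Some affine function dominates $u$ on $[y-cs,y+cs]$ and equals $u^+(y)$ at $y$.

A *run* is a block of consecutive steps of equal size. It *lifts* an interval if its last profile is strictly greater than its first at every point of that interval.

**Lemma 5.** *Let $K>0$. For all small enough $s$, there is a run from $(1,g)$, with steps of size $s$ and total size $O(\sqrt s)$, that lifts a closed subinterval of $I$ of length $Ks$.*

*Proof.* Put $l=\lceil K/c\rceil$ and $N=l\lceil s^{-1/2}\rceil$. Let $u_0,\dots,u_N$ be the profiles of the run of $N$ steps. Let $\psi$ be the chord of $u_0$ over $I$, plus $\kappa(y-a)(y-b)$. Here $\kappa>0$ is fixed so small that $u_0-\psi$ has a negative minimum. Put

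$$w_i=u_i-\psi,\qquad\mu_i=\min_Iw_i.$$

We have $w_0(a)=w_0(b)=0$ and $|w_i-w_0|\le CNs\to0$. So for small $s$, the minimum points of all the $w_i$ are bounded away from $a$ and $b$. By (P1),

$$w_{i+1}(y)\ge\tfrac12\big(w_i(y-e)+w_i(y+e)\big)+\kappa e^2\qquad(|e|\le cs).\tag{9}$$

In particular, $\mu_{i+1}\ge\mu_i+\kappa c^2s^2$.

Suppose that no closed subinterval of length $Ks$ is lifted. For $i\le N-l$, let $z$ be a minimum point of $w_{i+l}$. There is $y\in[z,z+Ks]$ with $u_N(y)=u_0(y)$, and then $w_i(y)=w_N(y)\ge\mu_N$. Applying (9) $l$ times with $e=(y-z)/l$ gives

$$\mu_{i+l}\ge2^{-l}\mu_N+(1-2^{-l})\mu_i.$$

Therefore

$$\kappa c^2s^2\le\mu_N-\mu_{N-l}\le(1-2^{-l})^{\lceil s^{-1/2}\rceil-1}(\mu_N-\mu_0).$$

This is impossible for small $s$, since $\mu_N-\mu_0\le1$. □

Say that $v$ is *$R$-convex* on an interval if, for any two of its points $z_1<z_2$, $v$ is strictly below its chord over $[z_1,z_2]$ at every point of $[z_1+R,z_2-R]$.

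**Lemma 6.** *There are $M\in\mathbb N$ and $K_0\ge C$, depending only on $c$ and $C$, with the following property. Suppose that a run with steps of size $s$ lifts a closed interval $H\subset I$. Put $r=Cs$ and $R=(C/c+2)r$. Let $v$ be the profile after one further step, of size $Cs/c$. Then:*

*(a) $v$ is $R$-convex on $H^{-r}$;*

*(b) a run of $M$ steps of size $s/2$, starting from $v$, lifts $H^{-K_0s}$.*

*Proof.* (a) Let $u_0\le\dots\le u_N=w$ be the profiles of the given run. Take $z_1,z_2\in H^{-r}$ with $z_2-z_1\ge2R$, and let $L$ be the affine function that agrees with $v$ at these points.

By (P3), $w$ is dominated on $[z_j-r,z_j+r]$ by an affine function that agrees with $L$ at $z_j$. So $w\le L$ on at least one of the two closed halves of this interval. Choose such a half $H_j$ for $j=1,2$, and let $U$ be the open interval between $H_1$ and $H_2$. It contains $]z_1+r,z_2-r[$ and is longer than $2r$.

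Let $\mu$ be the maximum of $w-L$ on $H_1\cup U\cup H_2$. On this set, $u_i\le L+\mu$ for all $i$. Moreover $u_0<L+\mu$ there, because the run lifts $H$. We claim that $u_i<L+\mu$ on $U$ for all $i$. Indeed, for $y\in U$, the points in (P2) lie in $H_1\cup U\cup H_2$. They are at most $2r$ apart, so at least one of them has positive weight and lies in $U$. The claim follows by induction.

Thus the maximum $\mu$ is attained on $H_1\cup H_2$. It follows that $\mu\le0$ and $w<L$ on $U$. Applying (P2) to the last step gives $v<L$ on $[z_1+R,z_2-R]$.

(b) Put $\rho=cs/2$. Let $S$ be the sum of $M$ independent variables, each equal to $\pm\rho$ with probability $1/2$. Choose $M$ so that

$$\Pr(|S|<3R)\le1/4.$$

This choice depends only on $R/\rho$, hence only on $c$ and $C$, and it forces $M\rho\ge3R$. Put $K_0=C+Mc/2$, and let $y\in H^{-K_0s}$. Then $V=[y-M\rho,y+M\rho]\subset H^{-r}$. By (P1), the last profile of the new run is at least $\mathbb E\,v(y+S)$ at $y$. It suffices to show that $\mathbb E\,v(y+S)>v(y)$.

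By (a), every slope of $v$ between $y$ and a point $z\le y-R$ of $V$ is smaller than every slope between $y$ and a point $z\ge y+R$ of $V$. Both sets of slopes are compact. After subtracting an affine function, we may therefore assume that $v(y)=0$, and that $v(z)>0$ for $z\in V$ with $|z-y|\ge R$.

Let $-\beta\le0$ be the minimum of $v$ on $V$. It is attained at a point $z^*$ with $|z^*-y|<R$. For $z\in V$ with $z\ge y+3R$, the chord over $[z^*,z]$ is positive at $y+2R$, by (a). Hence

$$v(z)>\beta\,\frac{z-y-2R}{y+2R-z^*}\ge\frac\beta3.$$

The same bound holds for $z\le y-3R$. Consequently $\mathbb E\,v(y+S)>\frac34\cdot\frac\beta3-\frac14\beta=0$. □

**Proposition 6.** *If $g\in\mathcal G$ is not a VBM envelope, it is $(\infty,n)$-free for every $n$.*

*Proof.* Start with the run of Lemma 5, for $K=4K_0+1$ and small $s$. Then apply Lemma 6 indefinitely, with step sizes $s,s/2,s/4,\dots$ for the successive runs. The total size is $O(\sqrt s)$, so it is below $\varepsilon_0$ for small $s$. The lifted intervals lose $2K_0s$ in total at each end. They therefore all contain a closed interval $H$ of length $s$.

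The levels converge to some $q^*>0$, and by (4) the distortions converge to some $g^*\in\mathcal G$. On $I$, the profiles increase to the profile $u^*$ of $(q^*,g^*)$. By Lemma 6(a), $u^*$ is a limit of functions that are $R$-convex on $H$, with $R\to0$. So $u^*$ is convex on $H$.

Suppose that $u^*$ equals an affine function $L$ on some $[y-e,y+e]\subset H$, with $e>0$. Take a profile $v$ in the sequence after which the total size of the remaining steps is less than $e/C$. Later runs lift $H$, so $v\le L-\zeta$ on $[y-e,y+e]$ for some $\zeta>0$. Repeated use of (P2) gives $u^*(y)\le L(y)-\zeta$, a contradiction.

Thus $u^*$ is strictly convex on $H$, and $g^*$ is $(\infty,n)$-free by Proposition 5. Since $g^*$ is a limit of functions $T^\infty_{\mathbf r}g$, Lemma 3(a) and (b) show that $g$ is $(\infty,n)$-free. □

## 5 The Stable Families

We first consider finite partitions.

**Theorem 1.** *Let $\mathcal F\subset\mathcal G$ have finite dimension. Then $\mathcal F$ is stable on all finite partitions iff it consists of VBMs and*

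$$v_{\alpha,\gamma}\in\mathcal F,\quad\alpha<p\le1\quad\Longrightarrow\quad v_{\alpha/p,\gamma/p}\in\mathcal F.\tag{10}$$

*In particular, a subfamily of $\mathcal G$ that is stable on all finite partitions has dimension at most 2, or infinite dimension.*

*Proof.* Sufficiency is Proposition 2. For necessity, let $g\in\mathcal F$. By Proposition 6 and Lemma 3(d), $g$ is a VBM envelope. Hence it is concave on $\{0<g<1\}$.

Suppose that $g$ is not affine on this interval. Choose a point $x$ of the interval such that $g$ is affine on no neighbourhood of $x$. For $p<1$ close to 1 and $t$ close enough to $x$, the window lies in the interval and has $x$ in its interior. By Lemma 2, $T^1_pg$ is strictly concave near $x$. Proposition 5 and Lemma 3(b), (d) now give $\dim\mathcal F=\infty$, a contradiction.

So $g(x)=\max\{bx+a,0\}$ on $[0,1[$, for some $a$ and some $b>0$. Since $g(x)\le x$, we have $a\le0$ and $a+b\le1$. Thus $g$ is a VBM.

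To obtain (10), condition on an event of probability $p$ made of $m$ equiprobable atoms. Some VBM in $\mathcal F$ then agrees with $v_{\alpha/p,\gamma/p}$ on $Z_m$. For large $m$, the two share positive values at two points of $]0,1[$, so they coincide. □

The finite-dimensional stable families are therefore unions of outward radial segments in the $(\alpha,\gamma)$-plane, possibly together with the precise and vacuous models. The Pari-Mutuel, $\varepsilon$-contamination and Total Variation models correspond to three directions.

On atomless spaces there are further stable families, as Example 1 shows.

**Theorem 2.** *For $g\in\mathcal G$, the following are equivalent:*

*(i) $g$ belongs to a finite-dimensional family that is stable on atomless spaces;*

*(ii) $g$ belongs to such a family of dimension at most 1;*

*(iii) $T^\infty_{\mathbf p}g$ depends on $\mathbf p$ only through the product of its entries;*

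*(iv) $g$ is a VBM envelope.*

*For convex $g$, these conditions hold iff $g$ is a VBM. If they fail, then for every $d$ there is $N$ such that no continuous statistic $\Sigma:\,]0,1]^N\to\mathbb R^d$ determines $T^\infty_{\mathbf p}g$.*

*Proof.* Assume (iv). Equation (6) gives (iii), and shows that $\{T^\infty_pg:0<p\le1\}$ is stable and totally ordered. On each of its traces, the sum of the coordinates is an isometry into $\mathbb R$ for the $\ell^1$ distance. This gives (ii), which implies (i).

If (iv) fails, $g$ is $(\infty,n)$-free for all $n$, by Proposition 6. Then (i) fails by Lemma 3(d), and (iii) fails by Definition 5.

For the last assertion, take $n=d+1$. By the Borsuk–Ulam theorem, a continuous map from the boundary of $[0,1]^{d+1}$ to $\mathbb R^d$ takes the same value at two antipodal points. Apply this to $\tau\mapsto\Sigma(\mathbf p(\tau))$. Antipodal points lie on opposite faces, so they give different distortions.

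Finally, a convex VBM envelope is affine on $\{0<g<1\}$, and is therefore a VBM. □

For smooth strictly convex distortions we can count the parameters exactly. By (5) and Lemma 2, the iterates do not depend on $k$ in this case, and we omit it.

**Proposition 7.** *Let $g\in\mathcal G$ be strictly convex and continuously differentiable on $]0,1[$. For every $N$, the family $\mathcal O_N=\{T_{\mathbf p}g:\mathbf p\in\,]0,1]^N\}$ has dimension exactly $N$.*

*Proof.* Every $T_{\mathbf p}g$ is strictly convex on $]0,1[$, by Lemma 2. By (5), $T_{\mathbf p}g(t)$ is $C^1$ in $(\mathbf p,t)$. Hence $\dim\mathcal O_N\le N$.

For the lower bound, it suffices to find rationals $t_1,\dots,t_N\in\,]0,1[$ such that $\mathbf p\mapsto(T_{\mathbf p}g(t_j))_j$ has non-zero Jacobian at some $\mathbf p^0\in\,]0,1[^N$. We use induction, the case $N=0$ being trivial. Suppose that this holds for $N$ and fails for $N+1$.

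Near $(\mathbf p,r)=(\mathbf p^0,1)$, take $r$ and $a_j=T_rT_{\mathbf p}g(t_j)$, $j\le N$, as coordinates. The inverse function theorem applies because (5) extends in a $C^1$ way to $r$ slightly above 1. For rational $t$ and $r\le1$, the vanishing of the Jacobians of order $N+1$ says that $T_rT_{\mathbf p}g(t)$ is independent of $r$ in these coordinates. Hence, for $\mathbf p$ near $\mathbf p^0$ and $r\le1$ near 1,

$$T_rT_{\mathbf p}g=T_{\mathbf p'}g\quad\text{for some }\mathbf p'\text{ with }|\mathbf p'-\mathbf p|\le K(1-r),$$

where $K$ is a constant. Since $\sum(1-r_i)\le-\log\prod r_i$, iteration gives $T_{\mathbf r}T_{\mathbf p^0}g\in\mathcal O_N$ for all $\mathbf r$ with product close enough to 1. Proposition 5, applied to $T_{\mathbf p^0}g$, and Lemma 3(c) then give $\dim\mathcal O_N\ge N+1$, a contradiction. □

*Example 2.* Proposition 7 applies to $g(x)=x^\kappa$ with $\kappa>1$. It also applies to $g(x)=(1-\delta)x/(1-\delta x)$ with $0<\delta<1$, the lower probability of the constant odds ratio model. That model is stable as a set of probabilities [11,15]. If only its lower probability is retained at each stage, every conditioning adds one parameter.

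## 6 Dilation with Stable Models

In [12, Prop. 6], whether conditioning on $B$ lowers the evaluation of $A$ is decided by comparing $\underline P(A)$ with $P_0(A|B^c)$. On atomless spaces, this test is valid for exactly the models of Theorem 2.

**Proposition 8.** *Let $P_0$ be atomless, $g\in\mathcal G$ and $\underline P=g\circ P_0$. Then $g$ is a VBM envelope iff, for all $A,B$ with $\underline P(A),\underline P(B),P_0(A|B)\in\,]0,1[$,*

$$\underline E(A|B)\le\underline P(A)\iff\underline P(A)\le P_0(A|B^c).\tag{11}$$

*Proof.* Put $p=P_0(B)$, $t=P_0(A|B)$, $z=P_0(A|B^c)$ and $y=\underline P(A)=G(z)>0$.

If $g$ is a VBM envelope, then $\underline E(A|B)$ is the fixed point of $G$, by Propositions 3 and 4. This fixed point is at most $y$ iff $G(y)\le y=G(z)$. Since $G$ is strictly increasing where positive, that is equivalent to $y\le z$.

Conversely, assume (11), and let $y=g(x)\in\,]0,1[$. For $p<1$ close to 1, choose $A,B$ as above with $P_0(A)=x$ and $z=y$. Then (11) gives $\hat G(y)\le y=G(y)$. So, near $x$, $g$ lies below a line through $(x,g(x))$. A continuous non-concave function is touched from below, at some interior point, by a strictly convex parabola, and no such line exists at that point. Hence $g$ is concave on $\{0<g<1\}$, and Proposition 4 applies. □

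Applying (11) to $A$ and to $A^c$ extends the dilation criterion of [12] to VBM envelopes on atomless spaces. Write $\overline P(A)=1-\underline P(A^c)$, and similarly for $\overline E$. Suppose that $0<\underline P(A)\le\overline P(A)<1$, and let $\mathcal B$ be a partition with $\underline P(B),P_0(A|B)\in\,]0,1[$ for all $B\in\mathcal B$. Then

$$\underline E(A|B)\le\underline P(A)\le\overline P(A)\le\overline E(A|B)\qquad\forall B\in\mathcal B$$

holds iff $\underline P(A)\le P_0(A|B^c)\le\overline P(A)$ for all $B\in\mathcal B$.

## 7 Conclusions

Among finite-dimensional families of distortions that are coherent for every $P_0$, only families of VBMs are stable on all finite partitions. No other such distortion can be made stable by embedding it in a larger finite-dimensional family. On atomless spaces the class widens to the lower envelopes of VBMs, and the new members are not 2-monotone. There, finite-dimensional stability, dependence on the total evidence alone and the dilation test (11) are equivalent.

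Our results concern the natural extension of lower probabilities. They do not cover distortions that are coherent only for particular $P_0$, such as the Horizontal Barrier Models of [3,12], or neighbourhoods that are not determined by their values on events. The proof of Theorem 1 also uses arbitrarily large partitions. It remains open how large a partition is needed to reveal the instability of a given $d$-parameter family, and what the classification is for the regular extension.
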